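# Local and Remote Controllers with Unknown Packet Drops: Exact Competitive Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear plant with quadratic cost, run by a local controller that sees the state and a remote controller that receives it over an acknowledged packet-drop channel. Ouyang, Asghari and Nayyar found the optimal strategies for independent drops of known probability. We ask how close causal strategies can come, on every drop sequence fixed independently of the noise, to strategies that know the sequence in advance.

Suppose the local controller can reproduce the effect of any joint action at no more than $\kappa$ times the stage cost. With known noise covariances, the best cost ratio that can be guaranteed over all such systems and horizons is exactly $(\kappa-1)^2/(\kappa\ln^2\kappa)$. Linear strategies achieve this guarantee, and nonlinear or randomized strategies cannot improve it. With unknown covariances, the best guarantee for linear strategies is exactly $(\kappa+1)^2/(4\kappa)$. The strategy of Ouyang et al. achieves it when tuned to drop probability one. For symmetric noise, a nonlinear strategy achieves the smaller constant without knowing the covariances.

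## I. Introduction

Controllers for networked systems are usually designed for a statistical model of the network. Such a model can err in two ways. Outages may last longer than it predicts, or they may be more predictable than it assumes. It is therefore useful to know what can be guaranteed without a channel model, and how much a perfect forecast could save.

In this paper we answer both questions for the system of Ouyang, Asghari and Nayyar [1]. A local controller observes a linear plant and forwards the state to a remote controller over a lossy link with acknowledgments. Both act on a common quadratic cost. During an outage, the local controller can correct a new disturbance at once, or wait until the remote controller learns of it and can help. The right choice depends on how long the outage will last, as in the ski-rental problem [9].

For independent drops of known probability, [1] gives explicit optimal strategies. Later work treats several local controllers [2] and the infinite horizon [3], [4], and gives an elementary proof [5]. All of these assume known drop probabilities. Prediction of packet deliveries for a single controller is studied in [6]. Competitive ratios for linear-quadratic control are studied in [7], [8], where the benchmark foresees the disturbances.

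Our benchmark foresees only the channel, and we know of no earlier competitive analysis against it for this system. Our main bounds depend on one number $\kappa$, the factor by which the stage cost can grow when the local controller does the remote controller's work. The case $\kappa=1$ is a one-sided form of the substitutability of Asghari and Nayyar [10]. Ignoring the remote controller gives the ratio $\kappa$. We prove that the following ratios are optimal in the worst case over systems and horizons.

| Strategies | Optimal ratio | $\kappa=10$ | $\kappa=100$ |
|---|---|---|---|
| Linear, unknown covariances | $(\kappa+1)^2/(4\kappa)$ | 3.03 | 25.5 |
| Linear or arbitrary, known covariances | $(\kappa-1)^2/(\kappa\ln^2\kappa)$ | 1.53 | 4.62 |
| Arbitrary, unknown symmetric noise | $(\kappa-1)^2/(\kappa\ln^2\kappa)$ | 1.53 | 4.62 |

Over the same systems, the smaller constant is also the supremum of the factor by which foresight lowers the optimal cost of [1].

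### A. Organization

Section II formulates the problem. Section III computes the cost under foresight and reduces the design to choosing a plan for each disturbance. Section IV constructs the strategies, and Section V gives matching lower bounds. Section VI concludes. Complete proofs are in the Appendix.

### Notation

We write $X_{s:t}$ for $(X_s,\dots,X_t)$, $\mathbf{vec}$ for stacking of vectors, and $|\cdot|$ for the Euclidean norm. Inequalities between quadratic forms hold pointwise. Gaussian laws may be degenerate. For $\kappa>1$, put $\theta=\frac12\ln\kappa$ and

$$
\rho_m=\Big(\frac{\sinh\theta}{m\sinh(\theta/m)}\Big)^2,\qquad
\rho_\infty=\Big(\frac{\sinh\theta}{\theta}\Big)^2=\frac{(\kappa-1)^2}{\kappa\ln^2\kappa},\qquad
\rho_{\rm lin}=\cosh^2\theta=\frac{(\kappa+1)^2}{4\kappa}.
$$

The sequence $\rho_m$ increases from $\rho_1=1$ to $\rho_\infty$, and $\rho_\infty<\rho_{\rm lin}$.

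## II. System Model and Problem Formulation

The plant and stage cost are those of [1]. For $t=0,\dots,T$,

$$
X_{t+1}=AX_t+B^LU^L_t+B^RU^R_t+W_t,\qquad c_t(X_t,U^L_t,U^R_t)=S_t^\top R_tS_t, \tag{1}
$$

where $X_t\in\mathbb R^n$, $S_t=\mathbf{vec}(X_t,U^L_t,U^R_t)$ and $R_t$ is positive definite. We call $(A,B^L,B^R,R_{0:T})$ a *system*. It is *time-invariant* if $R_t$ is constant.

The mean $\mu$ of $X_0$ is known. The *disturbances* $\Xi_0=X_0-\mu$ and $\Xi_s=W_{s-1}$, $1\le s\le T$, are independent, with zero means and finite covariances.

A *drop sequence* is a vector $\gamma\in\{0,1\}^{T+1}$. The channel output is $Z_t=X_t$ if $\gamma_t=1$, and $Z_t=\emptyset$ otherwise. An *outage* is a maximal run of zeros in $\gamma$. A strategy $g$ consists of measurable maps

$$
U^L_t=g^L_t(X_{0:t},Z_{0:t}),\qquad U^R_t=g^R_t(Z_{0:t}).
$$

It is *linear* if, for each $\gamma$, the actions are affine in the observed states. A *randomized* strategy may also use a shared random seed independent of the disturbances.

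For a fixed $\gamma$, define

$$
J(g,\gamma)=\mathbb E\sum_{t=0}^Tc_t(X_t,U^L_t,U^R_t),\qquad J^\circ(\gamma)=\inf_gJ(g,\gamma).
$$

The *foresight cost* $J^\circ(\gamma)$ is the optimum when both controllers know $\gamma$ beforehand. A strategy is *$\alpha$-competitive* if $J(g,\gamma)\le\alpha J^\circ(\gamma)$ for every $\gamma$. The same inequality then holds in expectation for any random channel independent of the disturbances.

**Definition 1.** A system is *$\kappa$-substitutable* if for every $t,x,u^L,u^R$ there is a $v$ such that

$$
B^Lv=B^Lu^L+B^Ru^R,\qquad c_t(x,v,0)\le\kappa\,c_t(x,u^L,u^R).
$$

Some finite $\kappa$ works exactly when the range of $B^R$ lies in that of $B^L$. For example, if $B^L=B^R$ and $c_t=x^\top Qx+r_L|u^L|^2+r_R|u^R|^2$, we can take $\kappa=1+r_L/r_R$. Throughout, $\kappa>1$.

**Problem 1.** Find the smallest $\alpha$ for which every $\kappa$-substitutable system has an $\alpha$-competitive strategy.

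We recall the strategies of [1]. Put $B=[B^L,B^R]$. Let $x^\top P_tx$ and $K_t$ be the noise-free cost-to-go and the optimal gain of the centralized problem, with $P_{T+1}=0$. Consider strategies of the form

$$
\mathbf{vec}(\bar U^L_t,U^R_t)=K_t\hat X_t,\qquad U^L_t=\bar U^L_t+V_t, \tag{2}
$$

$$
\hat X_t=\begin{cases}X_t&\text{if }\gamma_t=1,\\ (A+BK_{t-1})\hat X_{t-1}&\text{if }\gamma_t=0,\ t\ge1,\\ \mu&\text{if }\gamma_t=0,\ t=0.\end{cases} \tag{3}
$$

Let $g^p$ be the choice $V_t=\tilde K_t(X_t-\hat X_t)$, where $\tilde P_{T+1}=0$ and $\tilde K_tx$ attains

$$
x^\top\tilde P_tx=\min_v\big\{c_t(x,v,0)+(Ax+B^Lv)^\top\big((1-p)P_{t+1}+p\tilde P_{t+1}\big)(Ax+B^Lv)\big\}.
$$

By [1, Theorem 3], $g^p$ is optimal when packets are dropped independently with probability $p$. These formulas define $g^p$ on every drop sequence, including when $p=1$. They do not involve the noise covariances.

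## III. Foresight Cost and Plans

Let $j_s=j_s(\gamma)\in\{0,\dots,T+1-s\}$ be the number of consecutive drops starting at time $s$. The remote controller knows nothing about $\Xi_s$ for $j_s$ steps.

For a state $w$ and local inputs $v=v_{s:T}$, put $x_s=w$ and $x_{t+1}=Ax_t+B^Lv_t$. Define

$$
\Phi_{s,j}(w,v)=\sum_{t=s}^{s+j-1}c_t(x_t,v_t,0)+x_{s+j}^\top P_{s+j}x_{s+j},\qquad \phi_{s,j}(w)=\min_v\Phi_{s,j}(w,v).
$$

Thus $\phi_{s,j}(w)$ is the least cost of a noise-free trajectory from $w$ whose first $j$ remote inputs are zero.

**Definition 2.** A *plan* for time $s$ is a measurable map $f_s:w\mapsto(f_{s,s}(w),\dots,f_{s,T}(w))$ into local inputs, such that $f_s(\Xi_s)$ is square integrable with mean zero. Plans $f_{0:T}$ define the strategy (2)–(3) with

$$
V_t=\sum_{s:\ s\le t<s+j_s}f_{s,t}(\Xi_s).
$$

The sum runs over the disturbances that have arrived during the current outage. The local controller can compute these from the states and past actions.

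The next lemma splits the cost by disturbance. Related decompositions appear in [5], [11].

**Lemma 1.** *For any system, any $\gamma$, and the strategy $g$ defined by plans $f_{0:T}$,*

$$
J(g,\gamma)=\mu^\top P_0\mu+\sum_{s=0}^T\mathbb E\,\Phi_{s,j_s}(\Xi_s,f_s(\Xi_s)), \tag{4}
$$

$$
J^\circ(\gamma)=\mu^\top P_0\mu+\sum_{s=0}^T\mathbb E\,\phi_{s,j_s}(\Xi_s). \tag{5}
$$

Terms with $j_s=0$ are equal in (4) and (5). It therefore suffices to find, for each $s$, one plan that is good for all $j\ge1$.

Substitutability turns this into a question about an ordered family of quadratic forms. Let $\mathcal B$ be the range of $B^L$.

**Lemma 2.** *Let the system be $\kappa$-substitutable, fix $s$, and put $m=T+1-s$. On the space of pairs $y=(w,b)\in\mathbb R^n\times\mathcal B^m$, there are positive definite quadratic forms $F_1,\dots,F_m$ and a linear map $y\mapsto v(y)$ such that*

$$
F_1\le F_2\le\dots\le F_m\le\kappa F_1, \tag{6}
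$$

$$
\Phi_{s,j}(w,v(y))\le F_j(y),\qquad \min_bF_j(w,b)=\phi_{s,j}(w). \tag{7}
$$

## IV. Competitive Control Strategies

We first consider $g^1$, which plans as if the current outage will never end but uses every packet that arrives.

**Theorem 1.** *For every $\kappa$-substitutable system and all disturbance laws, $g^1$ is $\rho_{\rm lin}$-competitive.*

This follows from Kantorovich's inequality, in the same way as the classical bound for least squares with wrong weights [12]. That argument does not use the full ordering in (6). Using it gives our main upper bound.

**Theorem 2.** *Let the system be $\kappa$-substitutable.*

*(a) Given the disturbance covariances, there are matrices $L_{r,t}$ for which (2)–(3) with*

$$
V_t=L_{r,t}(X_t-\hat X_t) \tag{8}
$$

*is $\rho_{T+1}$-competitive. Here $r$ is the first time of the current outage, and $V_t=0$ when $\gamma_t=1$.*

*(b) There is a possibly nonlinear strategy of the form (2)–(3), depending only on the system and $\mu$, that is $\rho_{T+1}$-competitive whenever each $\Xi_s$ has the same law as $-\Xi_s$.*

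The strategy in (a) keeps the remote controller and the estimator of [1]. Only the local gain on the estimation error changes. The proof uses the following sharpening of the Kantorovich bound for ordered forms.

**Lemma 3.** *Let positive definite quadratic forms on a finite-dimensional real space satisfy (6). Let $\mathcal Y$ be a nonempty affine subset, and put $F_j^*=\min_{\mathcal Y}F_j$. For a probability vector $q=(q_1,\dots,q_m)$, define*

$$
\lambda_j=1+(\kappa-1)\sum_{i\ge j}q_i,\qquad \theta_j=\tfrac12\ln\frac{\lambda_j}{\lambda_{j+1}},\qquad \Lambda(q)=\Big(\frac{\sinh\theta}{\sum_{j=1}^m\sinh\theta_j}\Big)^2 ,
$$

*with $\lambda_{m+1}=1$. Then:*

*(a) $\min_{\mathcal Y}\sum_jq_jF_j\le\Lambda(q)\sum_jq_jF_j^*$, and $\Lambda(q)\le\rho_m$.*

*(b) Some $y\in\mathcal Y$ satisfies $F_j(y)\le\rho_mF_j^*$ for every $j$.*

*Sketch of the proof of Theorem 2.*

- For (a), apply Lemma 3 to the expected forms of Lemma 2. This gives one linear plan for each disturbance, and Lemma 1 adds up the guarantees.
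- Replace $V_t$ by its linear regression on $X_t-\hat X_t$. This gives (8) and raises the cost on no drop sequence.
- For (b), apply Lemma 3 separately to each value of the disturbance. The resulting plan is odd, so it has mean zero under any symmetric law.

## V. Lower Bounds

Theorem 2 is tight for every $\kappa$ and every horizon.

**Theorem 3.** *For every $T\ge0$ and $\alpha<\rho_{T+1}$, there is a time-invariant $\kappa$-substitutable system, with a known Gaussian $X_0$ and $W_t\equiv0$, for which no strategy is $\alpha$-competitive. This includes nonlinear and randomized strategies.*

Theorem 1 is tight among linear strategies that, like those of [1], do not use the covariances.

**Theorem 4.** *For every $\alpha<\rho_{\rm lin}$, there are a horizon and a time-invariant $\kappa$-substitutable system with the following property. Every linear strategy fails to be $\alpha$-competitive for some zero-mean Gaussian $X_0$, with $W_t\equiv0$.*

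By Theorem 2(b), nonlinear strategies therefore beat all linear ones on some systems with Gaussian noise of unknown covariance. The quotient $\rho_{\rm lin}/\rho_\infty$ grows like $\frac14\ln^2\kappa$.

Both bounds use systems in which the local controller must commit to a schedule at time 0. Put $m=T+1$, and let

$$
d_{jk}=\begin{cases}\kappa&k<j,\\1&k\ge j,\end{cases}\qquad \|y\|_j^2=\sum_{k=0}^{m-1}d_{jk}y_k^2 .
$$

For a matrix $C$ with $m$ columns and full row rank, let $\psi_j(w)=\min\{\|y\|_j^2:Cy=w\}$, $0\le j\le m$.

**Lemma 4.** *For every such $C$ and $\eta>0$, there is a time-invariant $\kappa$-substitutable system with the following properties. Let $W_t\equiv0$ and $X_0=\mathbf{vec}(\Xi,0)$, where $\Xi$ is any zero-mean square-integrable vector with one entry for each row of $C$.*

*(a) If $j_0(\gamma)=j$, then $J^\circ(\gamma)\le(1+\eta)\mathbb E\psi_j(\Xi)$.*

*(b) For every strategy $g$ there is a map $y(\cdot)$ with $Cy(w)=w$ such that*

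$$
(1+\eta)J(g,\gamma)\ge\mathbb E\|y(\Xi)\|_j^2\quad\text{whenever }j_0(\gamma)=j\ge1 .
$$

*If $g$ is linear, then $y(\cdot)$ is linear and does not depend on the law of $\Xi$.*

**Lemma 5.** *For every probability vector $q$, there is a nonzero row vector $C$ such that*

$$
\min_{Cy=1}\sum_{j=1}^mq_j\|y\|_j^2=\Lambda(q)\sum_{j=1}^mq_j\psi_j(1).
$$

The constant $\rho_\infty$ is already forced by the channels of [1]. Let $\Gamma$ have independent drops of probability $p$. Let $J_p^*=\mathbb EJ(g^p,\Gamma)$ be the optimal cost found in [1], and let $J_p^\circ=\mathbb EJ^\circ(\Gamma)$.

**Theorem 5.** *Consider instances with $J_p^\circ>0$ and arbitrary disturbance laws.*

*(a) The supremum of $J_p^*/J_p^\circ$ over all $p$, $T$ and $\kappa$-substitutable systems is $\rho_\infty$.*

*(b) For fixed $p\in(0,1)$ and $T$, its supremum over all systems, with no substitutability assumption, is $p^{-T}$.*

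Part (b) shows that a bound uniform in the horizon needs some restriction on the system.

The state dimension in Lemma 4 grows with $T$. For large $\kappa$, scalar plants are nearly as hard. Consider

$$
X_{t+1}=aX_t+U^L_t+U^R_t,\qquad c_t=\varepsilon x^2+\kappa(u^L)^2+\frac{\kappa}{\kappa-1}(u^R)^2, \tag{9}
$$

with $X_0$ standard Gaussian. This system is $\kappa$-substitutable.

**Theorem 6.** *(a) Let $a>1$ and*

$$
\alpha<\frac{\kappa-1}{(1+a^2\ln\kappa)\ln\kappa}.
$$

*Then there are $\varepsilon>0$ and $T$ for which (9) has no $\alpha$-competitive strategy.*

*(b) For every $\kappa>2$ and $p<1$, there are $a>1$ and $\varepsilon>0$ for which the competitive ratio of $g^p$ on (9) grows exponentially in $T$.*

As $a\downarrow1$ and $\kappa\to\infty$, the bound in (a) is $(1-o(1))\rho_\infty$. By (b), when $\kappa>2$, no other fixed $g^p$ can replace $g^1$ in Theorem 1.

## VI. Conclusion

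For $\kappa$-substitutable systems, we found the exact worst-case price of not knowing the drop sequence. Foresight can improve the optimal cost of [1] by a factor approaching $\rho_\infty$, and by no more. With known covariances, changing one gain secures this ratio on every drop sequence. With unknown covariances, $g^1$ already has the best worst-case guarantee of any linear strategy. We have not determined the exact constant in a fixed state dimension, and our results do not cover drops that react to the noise.

## Appendix

### Proof of Lemma 1

Let $\bar x_t$ be the noise-free trajectory from $\mu$ under the gains $K_t$. Let $X_t^s$, $t\ge s$, be the noise-free trajectory from $X_s^s=\Xi_s$ that uses input $(f_{s,t}(\Xi_s),0)$ while $t<s+j_s$, and $K_tX^s_t$ afterwards. We claim that

$$
X_t=\bar x_t+\sum_{s\le t}X^s_t,\qquad \hat X_t=\bar x_t+\sum_{s:\ s+j_s\le t}X^s_t .
$$

If $\gamma_t=1$, the second sum contains every $s\le t$. If $\gamma_t=0$, it has the same indices as at time $t-1$. The claim follows by induction from (2)–(3), and the actions decompose in the same way. The trajectories indexed by $s$ are independent and have mean zero. Cross terms in the cost therefore vanish, which proves (4).

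For fixed $\gamma$, choose each $f_s$ to be a linear minimizer of $\Phi_{s,j_s}$. Then (4) gives "$\le$" in (5).

Conversely, take any strategy of finite cost. Each $S_t$ is a square-integrable function of $\Xi_{0:t}$. Put $\Delta_sY=\mathbb E[Y\mid\Xi_{0:s}]-\mathbb E[Y\mid\Xi_{0:s-1}]$. Orthogonality of martingale differences gives

$$
\mathbb Ec_t(S_t)=c_t(\mathbb ES_t)+\sum_{s\le t}\mathbb Ec_t(\Delta_sS_t).
$$

The means form a noise-free trajectory from $\mu$, whose cost is at least $\mu^\top P_0\mu$. The sequence $(\Delta_sS_t)_{t\ge s}$ is almost surely a noise-free trajectory from $\Xi_s$. For $s\le t<s+j_s$, the action $U^R_t$ depends only on $\Xi_{0:s-1}$, so $\Delta_sU^R_t=0$. This trajectory thus costs at least $\phi_{s,j_s}(\Xi_s)$. Summing proves (5). ∎

### Proof of Lemma 2

For $b\in\mathcal B$, define

$$
\overline c_t(x,b)=\min_{B^Lv=b}c_t(x,v,0),\qquad \underline c_t(x,b)=\min_{B^Lu^L+B^Ru^R=b}c_t(x,u^L,u^R).
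$$

These are positive definite quadratic forms, and their minimizers are linear in $(x,b)$. By Definition 1, $\underline c_t\le\overline c_t\le\kappa\underline c_t$.

Given $y=(w,b_{s:T})$, put $x_s=w$ and $x_{t+1}=Ax_t+b_t$. Let $v_t(y)$ attain $\overline c_t(x_t,b_t)$, and set

$$
F_j(y)=\sum_{t=s}^{s+j-1}\overline c_t(x_t,b_t)+\sum_{t=s+j}^T\underline c_t(x_t,b_t).
$$

These forms are positive definite and satisfy (6).

The second sum is the cost of a feasible trajectory from $x_{s+j}$, so it is at least $x_{s+j}^\top P_{s+j}x_{s+j}$. This proves the inequality in (7), and hence $\min_bF_j\ge\phi_{s,j}(w)$. For the reverse inequality, take a trajectory attaining $\phi_{s,j}(w)$ and put $b_t=B^Lu^L_t+B^Ru^R_t$. These vectors lie in $\mathcal B$, and $F_j(w,b)$ is at most the cost of that trajectory. ∎

### Proof of Theorem 1

For $p=1$, the recursion for $\tilde P_t$ is the Riccati recursion of the local controller acting alone. By linearity, $g^1$ is therefore defined by the plans that minimize $\Phi_{s,m}(w,\cdot)$, where $m=T+1-s$. This minimizer is unique. By (7), it equals $v(y)$, where $y=(w,b)$ minimizes $F_m$ over $b$.

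Fix $w\ne0$ and $j\ge1$. Choose coordinates in which $F_m=|\cdot|^2$. By (6), the matrix $M$ of $F_j$ has its eigenvalues in $[1/\kappa,1]$. Kantorovich's inequality [13] states that

$$
(y^\top My)(y^\top M^{-1}y)\le\rho_{\rm lin}|y|^4 .
$$

For any $z=(w,b')$, optimality of $y$ gives $y^\top z=|y|^2$. By Cauchy–Schwarz, $|y|^4\le(y^\top M^{-1}y)(z^\top Mz)$. Hence $F_j(y)\le\rho_{\rm lin}F_j(z)$. Now (7) gives $\Phi_{s,j}(w,v(y))\le\rho_{\rm lin}\phi_{s,j}(w)$, and Lemma 1 finishes the proof. ∎

### Proof of Lemma 3

Note that $\lambda_1=\kappa$. Define

$$
\beta_j=\frac{\kappa q_j}{\lambda_j\lambda_{j+1}}=\frac{\kappa}{\kappa-1}\Big(\frac1{\lambda_{j+1}}-\frac1{\lambda_j}\Big).
$$

Telescoping gives $\sum_{j>k}\beta_j=\frac{\kappa}{\kappa-1}(1-1/\lambda_{k+1})$. In particular, $\sum_j\beta_j=1$. For $0\le k<m$, it follows that

$$
\sum_jq_jd_{jk}=\lambda_{k+1},\qquad \sum_j\frac{\beta_j}{d_{jk}}=\frac1{\lambda_{k+1}}. \tag{10}
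$$

Also,

$$
\sum_j\sqrt{q_j\beta_j}=\frac{\sqrt\kappa}{\kappa-1}\sum_j\frac{\lambda_j-\lambda_{j+1}}{\sqrt{\lambda_j\lambda_{j+1}}}=\sum_j\frac{\sinh\theta_j}{\sinh\theta}=\Lambda(q)^{-1/2}. \tag{11}
$$

(a) Identify the forms with their matrices, and put

$$
N_0=\frac{\kappa F_1-F_m}{\kappa(\kappa-1)},\qquad N_k=\frac{F_{k+1}-F_k}{\kappa-1}\quad(1\le k<m).
$$

These are positive semidefinite by (6), and $F_j=\sum_kd_{jk}N_k$. By (10), $\sum_jq_jF_j=\sum_k\lambda_{k+1}N_k$.

Let $y$ minimize this form over $\mathcal Y$, with value $G$. We may assume $G>0$. For every $z\in\mathcal Y$, the first-order condition and Cauchy–Schwarz give

$$
G=\sum_k\lambda_{k+1}\,y^\top N_kz\le\sqrt{F_j(z)\,h_j},\qquad\text{where } h_j=\sum_k\frac{\lambda_{k+1}^2}{d_{jk}}\,y^\top N_ky .
$$

Thus $G\le\sqrt{F_j^*h_j}$. The second identity in (10) gives $\sum_j\beta_jh_j=G$. Therefore

$$
G\sum_j\sqrt{q_j\beta_j}\le\sum_j\sqrt{q_jF_j^*}\sqrt{\beta_jh_j}\le\Big(G\sum_jq_jF_j^*\Big)^{1/2}.
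$$

With (11), this is the first claim. The $\theta_j$ are nonnegative and sum to $\theta$. Convexity gives $\sum_j\sinh\theta_j\ge m\sinh(\theta/m)$, so $\Lambda(q)\le\rho_m$.

(b) The function $\sum_jq_j(F_j(y)-\rho_mF_j^*)$ is continuous, convex in $y$, and linear in $q$ on a compact simplex. The minimax theorem [14] and (a) give

$$
\inf_{y\in\mathcal Y}\max_j\big(F_j(y)-\rho_mF_j^*\big)=\max_q\min_{y\in\mathcal Y}\sum_jq_j\big(F_j(y)-\rho_mF_j^*\big)\le0 .
$$

The infimum is attained because the forms are positive definite. ∎

### Proof of Theorem 2

(a) Fix $s$ and put $m=T+1-s$. Consider the finite-dimensional space of random vectors in $\mathbb R^n\times\mathcal B^m$ that are linear in $\Xi_s$, identified up to almost sure equality. The forms $Y\mapsto\mathbb EF_j(Y)$ on this space are positive definite and satisfy (6).

Let $\mathcal Y$ consist of the vectors whose first component is $\Xi_s$. The minimizer in (7) is linear in $w$, so the minimum of the $j$th form over $\mathcal Y$ is $\mathbb E\phi_{s,j}(\Xi_s)$. Lemma 3(b) and (7) give a linear plan with

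$$
\mathbb E\Phi_{s,j}(\Xi_s,f_s(\Xi_s))\le\rho_m\mathbb E\phi_{s,j}(\Xi_s)\quad\text{for all }j.
$$

Since $\rho_m\le\rho_{T+1}$, Lemma 1 shows that these plans are $\rho_{T+1}$-competitive.

It remains to obtain the form (8). During an outage starting at $r$, the error $\tilde X_t=X_t-\hat X_t$ satisfies

$$
\tilde X_r=\Xi_r,\qquad \tilde X_{t+1}=A\tilde X_t+B^LV_t+\Xi_{t+1}. \tag{12}
$$

The covariance of $\mathbf{vec}(\tilde X_t,V_t)$ depends only on $r$ and $t$. If the last drop of the outage is at time $e$, the terms $s=r,\dots,e$ of (4) add up to

$$
\sum_{t=r}^e\mathbb Ec_t(\tilde X_t,V_t,0)+\mathbb E\big[(A\tilde X_e+B^LV_e)^\top P_{e+1}(A\tilde X_e+B^LV_e)\big]. \tag{13}
$$

Choose $L_{r,t}$ so that $V_t-L_{r,t}\tilde X_t$ is uncorrelated with $\tilde X_t$. Then

$$
\mathbf{cov}\big(\mathbf{vec}(\tilde X_t,L_{r,t}\tilde X_t)\big)\preceq\mathbf{cov}\big(\mathbf{vec}(\tilde X_t,V_t)\big).
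$$

Now run (8) with these gains, and mark its variables by primes. If $\mathbf{cov}(\tilde X'_t)\preceq\mathbf{cov}(\tilde X_t)$, the last display gives the same order between the covariances of $(\tilde X'_t,V'_t)$ and $(\tilde X_t,V_t)$. By (12), the order of the error covariances passes to time $t+1$. It holds at $t=r$, so both orders hold throughout the outage.

For each fixed $\gamma$, strategy (8) is also given by linear plans, so (4) and (13) apply to it. Expression (13) is monotone in the joint covariances. Hence (8) costs no more on any $\gamma$.

(b) For each $w$, the function

$$
b\mapsto\max_{1\le j\le m}\big(F_j(w,b)-\rho_m\phi_{s,j}(w)\big)
$$

is strictly convex and coercive. Let $b(w)$ be its unique minimizer. By Lemma 3(b), the minimum is at most zero, so $|b(w)|$ is bounded by a constant times $|w|$. This bound and uniqueness imply that $b(\cdot)$ is continuous. Uniqueness also gives $b(-w)=-b(w)$.

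Thus $f_s(w)=v(w,b(w))$ is a plan for every symmetric law of $\Xi_s$. By (7), $\Phi_{s,j}(w,f_s(w))\le\rho_m\phi_{s,j}(w)$ for all $w$ and $j$. Lemma 1 completes the proof. ∎

### Proof of Lemma 4

Both inputs lie in $\mathbb R^m$, with components indexed by $0,\dots,T$, and $B^R=0$. The state has two parts:

- A block $D_t$, which is reset to zero at every step. Initially $D_0=\Xi$.
- For each $k=1,\dots,T$, an initially empty delay line of length $k$, fed by component $k$ of $U^L$.

Let $Y_t\in\mathbb R^m$ have as its $k$th entry component $k$ of $U^L_{t-k}$, or zero if $t<k$. Each entry of $Y_t$ is a coordinate of $(X_t,U^L_t)$. Set

$$
c_t=\varepsilon^{-1}|D_t-CU^L_t|^2+|Y_t|^2+(\kappa-1)|Y_t-U^R_t|^2+\varepsilon|S_t|^2 .
$$

This cost is time-invariant and positive definite. Definition 1 holds with $v=u^L$.

(a) From $D_0=w$, let $u^L_0$ attain $\psi_j(w)$, and let later local inputs be zero. Take $u^R_t=0$ for $t<j$ and $u^R_t=Y_t$ afterwards. This trajectory is linear in $w$, does not depend on $\varepsilon$, and costs $\psi_j(w)+O(\varepsilon)|w|^2$. Since $\psi_j$ is positive definite, for small $\varepsilon$ the cost is at most $(1+\eta)\psi_j(w)$ for all $j$ and $w$. Now use (5).

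(b) When $\gamma_0=0$, we have $U^L_0=h(\Xi)$ for a map $h$ that does not depend on the rest of $\gamma$. If $h(\Xi)$ is not square integrable, the cost is infinite and the claim is trivial. Otherwise put $\tilde y(w)=h(w)-\mathbb Eh(\Xi)$.

Entry $t$ of $Y_t$ is entry $t$ of $h(\Xi)$, and $U^R_t$ is deterministic for $t<j$. Second moments are at least variances, so

$$
J(g,\gamma)\ge\mathbb E\big[\varepsilon^{-1}|\Xi-C\tilde y(\Xi)|^2+\|\tilde y(\Xi)\|_j^2\big].
$$

Let $C^+$ be a right inverse of $C$, and put $y(w)=\tilde y(w)+C^+(w-C\tilde y(w))$. Then $Cy(w)=w$. The triangle and Cauchy–Schwarz inequalities give

$$
\|y(w)\|_j^2\le\big(1+\varepsilon\kappa\|C^+\|^2\big)\big(\varepsilon^{-1}|w-C\tilde y(w)|^2+\|\tilde y(w)\|_j^2\big).
$$

The bound follows for small $\varepsilon$. If $h$ is affine, then $\tilde y$ is its linear part, whatever the law of $\Xi$. ∎

### Proof of Lemma 5

Put $\nu_j=\sqrt{\lambda_j\lambda_{j+1}}$ for $1\le j\le m$, and $\nu_0=\kappa\nu_m$. Then $\nu_0\ge\kappa\ge\nu_1\ge\dots\ge\nu_m\ge1$. Define the entries of $C$ by

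$$
C_k^2=\frac{\kappa}{\kappa-1}(\nu_k-\nu_{k+1}),\qquad 0\le k<m .
$$

For positive weights $\omega_k$, the minimum of $\sum_k\omega_ky_k^2$ subject to $Cy=1$ is $(\sum_kC_k^2/\omega_k)^{-1}$. Here

$$
\sum_k\frac{C_k^2}{d_{jk}}=\frac{\kappa}{\kappa-1}\Big(\frac{\nu_0-\nu_j}{\kappa}+\nu_j-\nu_m\Big)=\nu_j ,
$$

so $C\neq0$ and $\psi_j(1)=1/\nu_j$.

Let $H=\sum_jq_j/\nu_j$. By (10),

$$
\min_{Cy=1}\sum_jq_j\|y\|_j^2=\Big(\sum_k\frac{C_k^2}{\lambda_{k+1}}\Big)^{-1}=\Big(\sum_j\beta_j\nu_j\Big)^{-1}=\frac1{\kappa H}.
$$

By (11), $\Lambda(q)=1/(\kappa H^2)$. The minimum therefore equals $\Lambda(q)H$. ∎

### Proof of Theorem 3

Choose $q$ so that $\lambda_j=\kappa^{1-(j-1)/m}$. All $\theta_j$ then equal $\theta/m$, so $\Lambda(q)=\rho_m$. Take $C$ from Lemma 5, the system from Lemma 4, and $\Xi$ standard Gaussian.

Let $\gamma^j$ consist of $j$ drops followed by deliveries. For every strategy, the two lemmas give

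$$
\sum_{j=1}^mq_jJ(g,\gamma^j)\ge\frac{\rho_m}{(1+\eta)^2}\sum_{j=1}^mq_jJ^\circ(\gamma^j)>0 .
$$

Averaging over the seed extends this to randomized strategies. Choose $\eta$ with $(1+\eta)^2\alpha<\rho_m$. ∎

### Proof of Theorem 4

We may assume $\alpha>0$. Choose $\eta$ with $\alpha':=(1+\eta)^2\alpha<\rho_{\rm lin}$.

*Step 1: reduction to a projection.* Let $\Pi_m$ be the orthogonal projection of $\mathbb R^{\mathbb Z_m}$ onto the discrete Fourier frequencies in $[-\pi/2,\pi/2]$. It is a real circulant matrix. Choose $C$ with orthonormal rows and $C^\top C=\Pi_m$, and take the system of Lemma 4.

Suppose one linear strategy is $\alpha$-competitive for all zero-mean Gaussian $\Xi$. Apply Lemma 4 with $\Xi$ equal to a fixed vector $w$ times a standard Gaussian. This gives a single matrix $M$ with $CM=I$ and $\|Mw\|_j^2\le\alpha'\psi_j(w)$ for all $w$ and $1\le j\le m$. Then $E=MC$ satisfies

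$$
E\Pi_m=E,\qquad \Pi_mE=\Pi_m,\qquad \|Ez\|_j^2\le\alpha'\|z\|_j^2\quad\text{for all }z\text{ and }1\le j\le m. \tag{14}
$$

We show that (14) is impossible for large $m$.

*Step 2: a test vector.* On $\ell^2(\mathbb Z)$, let $\Pi$ be the orthogonal projection onto frequencies in $[-\pi/2,\pi/2]$. Put

$$
\|z\|_*^2=\kappa\sum_{k<0}z_k^2+\sum_{k\ge0}z_k^2 .
$$

The operator $Q=2\Pi-I$ is an isometry with $Q^2=I$. Its compression to the coordinates $k<0$ is a real symmetric Toeplitz operator whose symbol takes the values $\pm1$.

The Hartman–Wintner theorem [15] states that a Toeplitz operator with a bounded real symbol has as its spectrum the interval between the essential infimum and supremum of the symbol. So $0$ is in the spectrum of this compression. Hence there are real unit vectors $e$, supported on $k<0$, for which the part of $Qe$ on $k<0$ tends to zero.

For $z=e+\kappa Qe$, we have $\Pi z=\frac{1+\kappa}2(e+Qe)$. Along these vectors,

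$$
\|z\|_*^2\to\kappa+\kappa^2,\qquad \|\Pi z\|_*^2\to\frac{(1+\kappa)^3}4 ,
$$

and the quotient tends to $\rho_{\rm lin}$. By truncation, there are a window $\mathcal W=\{-\ell,\dots,\ell-1\}$ and a vector $z$ supported in it such that

$$
\|\mathbf 1_{\mathcal W}\Pi z\|_*>\sqrt{\alpha'}\,\|z\|_* . \tag{15}
$$

*Step 3: averaging.* We average the projection over translations, as in [16]. For $m>2\ell$, regard $\mathcal W$ as a subset of $\mathbb Z_m$, and let $(\sigma z)_k=z_{k-1}$ be the cyclic shift. The matrix

$$
\bar E=\frac1m\sum_{j=1}^m\sigma^{-j}E\sigma^j
$$

is circulant, so it commutes with $\Pi_m$. By (14), $\bar E=\bar E\Pi_m=\Pi_m\bar E=\Pi_m$.

For $\ell\le j\le m-\ell$, the weights of $\|\cdot\|_j$ on $j+\mathcal W$ equal those of $\|\cdot\|_*$ on $\mathcal W$. Thus (14) gives

$$
\|\mathbf 1_{\mathcal W}\sigma^{-j}E\sigma^jz\|_*\le\|E\sigma^jz\|_j\le\sqrt{\alpha'}\,\|z\|_* .
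$$

There are fewer than $2\ell$ other values of $j$. For these the left side is at most $\kappa\sqrt{\alpha'}\|z\|_*$, because all weights lie in $[1,\kappa]$. Averaging gives

$$
\|\mathbf 1_{\mathcal W}\Pi_mz\|_*\le(1+2\ell\kappa/m)\sqrt{\alpha'}\,\|z\|_* .
$$

The entries of $\Pi_m$ on $\mathcal W\times\mathcal W$ are Riemann sums that converge to those of $\Pi$. For large $m$ this contradicts (15). ∎

### Proof of Theorem 5

*Upper bounds.* For (a), average Theorem 2(a) over $\Gamma$ and use the optimality of $g^p$.

For (b), use $g^1$. Fix $s$, and put $m=T+1-s$ and $e_j=\mathbb E\phi_{s,j}(\Xi_s)$. Since $P_t$ gives the optimal cost-to-go, $\Phi_{s,j}\le\Phi_{s,m}$ for every $j$. The expected term $s$ of (4) is therefore at most $(1-p)e_0+pe_m$. The expected term $s$ of (5) is at least $(1-p)e_0+p^me_m$. Since $m-1\le T$, we get $J_p^*\le p^{-T}J_p^\circ$.

*Lower bounds.* Let $m=T+1$, and let $q$ be the law of $j_0(\Gamma)$ given $\Gamma_0=0$. Thus $q_j=(1-p)p^{j-1}$ for $j<m$, and $q_m=p^T$. Use Lemmas 4 and 5 with $\Xi$ standard Gaussian, and put $H=\sum_jq_j\psi_j(1)$. Then

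$$
J_p^*\ge\frac{p\,\Lambda(q)H}{1+\eta},\qquad J_p^\circ\le(1+\eta)\big((1-p)\psi_0(1)+pH\big).
$$

We have $\psi_j\ge\psi_0$ and $\psi_m=\kappa\psi_0$, so $H\ge\max\{1,\kappa p^T\}\psi_0(1)$. As $\eta\to0$, the lower limit of $J_p^*/J_p^\circ$ is therefore at least

$$
\frac{p\,\Lambda(q)}{p+(1-p)/\max\{1,\kappa p^T\}}. \tag{16}
$$

For (a), let $p\to1$ and $T\to\infty$ with $p^T\to0$. Since $\theta_j\le(\kappa-1)q_j/2$, we have $\max_j\theta_j\to0$. Thus $\sum_j\sinh\theta_j\to\theta$, and (16) tends to $\rho_\infty$.

For (b), fix $p$ and $T$ and let $\kappa\to\infty$. In

$$
\Lambda(q)^{-1/2}=\sum_jq_j\sqrt{\frac{\kappa}{\lambda_j\lambda_{j+1}}},
$$

the terms with $j<m$ tend to zero and the last tends to $p^{T/2}$. So (16) tends to $p^{-T}$. ∎

### Proof of Theorem 6

In (9), a total input $b$ costs $\kappa b^2$ if the local controller supplies it alone. It costs $b^2$ if the controllers share it optimally.

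(a) Put $z_k=1+(\kappa-1)a^{-2k}$ and

$$
e_j=\Big(\sum_{k\ge0}\frac{a^{-2k-2}}{d_{jk}}\Big)^{-1}=\frac{\kappa(a^2-1)}{z_j}.
$$

From $x_0=1$, apply the total inputs $b_k=-e_ja^{-k-1}/d_{jk}$, shared only from time $j$ on. Their cost over an infinite horizon is $e_j$. Since $\sum_ka^{-k-1}b_k=-1$, the states satisfy

$$
|x_k|=\Big|\sum_{i\ge k}a^{k-i-1}b_i\Big|\le\kappa a^{-k}.
$$

Also $e_j\ge a^2-1$. Given $\eta>0$, Lemma 1 therefore lets us fix $\varepsilon$ so that $J^\circ(\gamma^j)\le(1+\eta)e_j$ for all $T$ and $j$, with $\gamma^j$ as in the proof of Theorem 3.

Suppose an $\alpha$-competitive strategy exists for every $T$, and put $\alpha'=(1+\eta)\alpha$. On the all-drop sequence, let $v_k=\mathbb E[X_0U^L_k]$ and $\xi_k=\mathbb E[X_0X_k]$. The remote inputs are deterministic there, so $\xi_0=1$ and $\xi_{k+1}=a\xi_k+v_k$.

The sequence $\gamma^j$ agrees with the all-drop sequence before time $j$. Competitiveness and Cauchy–Schwarz give

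$$
\sum_{k<j}v_k^2\le\frac{\alpha'(a^2-1)}{z_j}\quad(1\le j\le T),\qquad \varepsilon\xi_T^2\le\alpha'\kappa(a^2-1).
$$

We have $\sum_k(z_k-z_{k+1})/z_k\le\ln\kappa$ and $z_k\le a^2z_{k+1}$. Summation by parts now gives

$$
\sum_{k<T}z_kv_k^2=z_T\sum_{k<T}v_k^2+\sum_{j=1}^T(z_{j-1}-z_j)\sum_{k<j}v_k^2\le\alpha'(a^2-1)(1+a^2\ln\kappa).
$$

Moreover,

$$
(a^2-1)\sum_k\frac{a^{-2k-2}}{z_k}=\frac1{\kappa-1}\sum_k\frac{z_k-z_{k+1}}{z_k}\le\frac{\ln\kappa}{\kappa-1}.
$$

By Cauchy–Schwarz,

$$
(1-a^{-T}\xi_T)^2=\Big(\sum_{k<T}a^{-k-1}v_k\Big)^2\le\alpha'\,\frac{(1+a^2\ln\kappa)\ln\kappa}{\kappa-1}.
$$

Since $\xi_T$ is bounded, the left side tends to $1$ as $T\to\infty$. For small $\eta$ the right side is less than $1$, a contradiction.

(b) Take $a=1+\delta$ and $\varepsilon=\delta^3$, with $\delta>0$ small enough that $pa^2<1$. The centralized recursion is $P_t=\varepsilon+a^2P_{t+1}/(1+P_{t+1})$. Its iterates are bounded by its positive fixed point $P=2\delta+O(\delta^2)$.

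Put $\bar P_t=(1-p)P_t+p\tilde P_t$. Choosing $v=0$ shows that $\tilde P_t\le\varepsilon+a^2\bar P_{t+1}$. By backward induction, uniformly in $t$ and $T$,

$$
\bar P_t\le\frac{(1-p)P+p\varepsilon}{1-pa^2}=2\delta+O(\delta^2).
$$

On the all-drop sequence $\hat X_t=0$, so at each step $g^p$ multiplies the state by

$$
\frac{a\kappa}{\kappa+\bar P_{t+1}}\ge1+\Big(1-\frac2\kappa\Big)\delta-O(\delta^2).
$$

For $\kappa>2$ and small $\delta$, this is at least a constant greater than $1$. The cost of $g^p$ is at least $\varepsilon\mathbb EX_T^2$, which therefore grows exponentially in $T$. By substitutability, the foresight cost of the same sequence is at most $\kappa P$. ∎
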